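# Sharp Limits on Local Steps in Distributed Lock-free SGD for Non-convex Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is often scaled up by letting each machine take many steps before it reports to a master. The DPSGD algorithm of Mohamad, Alamri and Bouchachia does this with lock-free workers and an asynchronous master, and its analysis suggests that the speed-up keeps growing with the number $B$ of local steps. We determine how far this can go on $L$-smooth non-convex objectives. Once the local horizon, roughly $\eta LB$ for a local learning rate $\eta$, passes a critical value, DPSGD stops converging in the worst case, even with identical data and exact gradients. If updates can be stale, the critical horizon is at most an absolute constant, however small the global learning rate is. For a synchronous master that applies $\gamma$ times the average update, it is $(4-\eta L+o(1))/(1-\gamma)^2$ as $\gamma\to1$. Under exact averaging, losing writes with probability $q$ lowers it to $(\frac12+o(1))\ln\frac1{q\eta L}$ as $\eta L\to0$. These thresholds give the tight worst-case rate of optimally tuned DPSGD with exact gradients. With delay bound $D'\ge1$, the error after $T$ iterations is of order $1/(B+T/D')$, so local and global steps add rather than multiply.

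## 1 Introduction

Many learning problems ask for a point with small gradient of a smooth non-convex objective

$$f(v)=\frac1n\sum_{i=1}^nf_i(v). \tag{1}$$

When SGD for (1) runs on a cluster, communication is usually much slower than computation. A standard remedy is to exchange the result of many local steps rather than single gradients.

DPSGD (Mohamad et al., 2022) applies this remedy to a cluster of multi-core machines. A worker pulls the global parameter, its cores make $B$ lock-free updates in total, and it pushes the resulting displacement. The master adds $M$ such displacements, which may be $D'$ iterations old, scaled by a global learning rate $\rho$. The stated rate after $T$ iterations is $O(1/\sqrt{TMB})$, provided that $T$ is at least of order $MBD'^2$. The authors also argue that local steps escape the limit on the learning rate that holds back large mini-batches.

There is a good reason to hope for more. With exact gradients, no lost writes and exact synchronous averaging, DPSGD is gradient descent with $BT$ steps, and its error is $O(1/(BT))$. Even with stale updates, a worker performs about $BT/D'$ sequential steps. Oracle lower bounds therefore leave room for a gain of a factor $B$.

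In this paper, we show that three features of DPSGD each destroy this gain, and we locate the point at which they do so:

- **Staleness** limits the local horizon to a constant, for every $\rho$.
- **Rescaling the average update** by $\gamma=M\rho$ close to $1$ limits it to about $(4-\eta L)/(1-\gamma)^2$.
- **Over-writing** with probability $q$ limits it to about $\frac12\ln\frac1{q\eta L}$.

For the last two limits, we prove convergence results with the same leading constants. We also find that the condition on $T$ above is necessary when $B=o(TM)$, but is not sufficient with the learning rates proposed for DPSGD.

Section 2 reviews earlier work. Section 3 sets out the algorithm, states the results and discusses them. Section 4 concludes, and the appendix contains the proofs.

## 2 Related work

We first review convergence theory and then the algorithms to which the results apply.

### 2.1 Theoretical aspects

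The analysis of DPSGD combines the asynchronous model of Lian et al. (2015) with the over-writing model of Zhao et al. (2017). Without local steps, the cost of delay is well understood (Arjevani et al., 2020; Stich and Karimireddy, 2020). With local steps, the standard non-convex guarantees either require $\eta LB=O(1)$ or contain an error term that grows with $\eta LB$ (Yu et al., 2019; Koloskova et al., 2020; Nguyen et al., 2022).

Lower bounds for local SGD on convex objectives are due to Woodworth et al. (2020) and Glasgow et al. (2022). With identical data, they rely on gradient noise. Fradin et al. (2025) note the absence of a non-convex counterpart. Bounds that hold for all algorithms (Carmon et al., 2020; Woodworth, 2021) cannot show the effects studied here, because a worker with exact gradients could ignore the master.

The closest negative results are the following:

- Qin et al. (2022) show that local SGD can fail on non-convex problems when $\eta LB\ge2$, in a setting where the workers hold their own losses.
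- Charles and Rush (2022) show that the update field of federated averaging need not be a gradient field.
- Zhang et al. (2016) observe that averaging independent non-convex runs can give a poor point. This is the idea behind our over-writing example.

To our knowledge, neither the thresholds nor the tight rates below were known.

We use the extension theorem of Wells (1973) and Le Gruyer (2009), whose finite form is familiar from Taylor et al. (2017). Building a hard function along a trajectory in fresh coordinates follows Drori and Shamir (2020). The factor $4-\eta L$ comes from the exact one-step analysis of gradient descent (Abbaszadehpeivasti et al., 2022).

### 2.2 Implementation aspects

Pushing stale accumulated updates goes back to Dean et al. (2012) and is also the rule of FedBuff (Nguyen et al., 2022). With one synchronous worker and $\rho<1$, DPSGD becomes Lookahead (Zhang et al., 2019), which Wang et al. (2020) analyse for small learning rates. DiLoCo (Douillard et al., 2023) combines long local runs with a separate global optimiser. Our results apply to these schemes when both levels use plain gradient steps.

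## 3 The local horizon of DPSGD and its limits

Table 1 collects the notation. The letters $c$ and $C$ denote positive absolute constants.

**Table 1. Symbols.**

| Symbol | Meaning |
|---|---|
| $v_t$, $u_{t,m,b}$ | global and local parameters |
| $B$ | local updates per run, over all threads ($\tilde B$ in Mohamad et al.) |
| $M$, $D'$ | master batch size and maximum staleness |
| $q$, $\alpha=1-q$ | probabilities that a write is lost and that it survives |
| $\gamma=M\rho$, $\delta=\lvert1-\gamma\rvert$ | gain of the master and its distance from exact averaging |
| $h=\alpha\eta LB$ | local horizon |
| $\hat h=B\ln(1+\alpha\eta L)$ | a variant of the horizon, with $h\ln2\le\hat h\le h$ |
| $\nu=q\eta L$ | strength of the over-writing noise |

### 3.1 Overview of the algorithm

In iteration $t$, the master uses $M$ local runs. Run $m$ starts from a possibly stale global parameter and performs

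$$u_{t,m,0}=v_{t-\tau_{t,m}},\qquad u_{t,m,b+1}=u_{t,m,b}-\eta S_{t,m,b}\nabla f(u_{t,m,b}),\quad 0\le b<B. \tag{2}$$

The diagonal $0/1$ matrix $S_{t,m,b}$ records which coordinates of the update survive. The master then sets

$$v_{t+1}=v_t+\rho\sum_{m=1}^M\big(u_{t,m,B}-u_{t,m,0}\big). \tag{3}$$

This is DPSGD in a favourable case: all $f_i$ equal $f$, and reads from the shared memory are up to date.

### 3.2 Worst-case error

**Assumption 1.** The function $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and $0<\Delta=f(v_0)-\inf f<\infty$.

**Assumption 2.** The diagonal entries of all the matrices $S_{t,m,b}$ are independent. Each is $0$ with probability $q\in[0,\frac12]$.

**Assumption 3.** The delays are fixed in advance and satisfy $0\le\tau_{t,m}\le\min\{t,D'\}$.

**Assumption 4.** The learning rates satisfy $0<\eta\le1/L$ and $\rho>0$.

All our examples also have bounded gradients, so they satisfy the six assumptions of Mohamad et al. (2022).

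We credit the algorithm with the best gradient that any of its runs computes:

$$\mathcal E_T=\sup\ \frac1{L\Delta}\,\mathbb E\min_{t<T,\ m\le M,\ b<B}\|\nabla f(u_{t,m,b})\|^2 .$$

The supremum is over dimensions, objectives, starting points and delays. Each local step decreases $f$ by at least $\frac{\alpha\eta}2\|\nabla f\|^2$ in expectation, and $\|\nabla f(v_0)\|^2\le2L\Delta$. Hence the first run alone gives

$$\mathcal E_T\le\min\{2,\,2/h\}. \tag{4}$$

We say that DPSGD **stalls** if $\mathcal E_T\ge c/(1+h)$ for every $T$. In that case, any number of iterations is within a constant factor of a single local run.

### 3.3 Convergence analysis

The first result shows that a small global learning rate cannot compensate for a long local horizon. It allows a rate $\rho_t$ that changes with $t$.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $q=0$ and $h\ge C_0$. For every $\Delta>0$, there are a function $f$ on $\mathbb R^2$ and a point $v_0$ satisfying Assumption 1 such that every local and global iterate $x$ obeys*

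$$\|\nabla f(x)\|^2\ge cL\Delta/h .$$

*This holds for all delays and all rates with $0\le M\rho_t(D'+1)\le c_0$.*

Next, we consider a synchronous master and no over-writing.

**Theorem 2.** *Let $D'=0$ and $q=0$.*

*(a) If $h\ge5$ and $\Lambda:=\dfrac{(\delta+2^{2-h})^2(h+15)}{4-\eta L}<1$, then $\mathcal E_T\le\dfrac{10}{(1-\Lambda)hT}$.*

*(b) If $\dfrac{\gamma\delta}{1+\delta}\,h\ge\sqrt{(4-\eta L)h}+20$, then DPSGD stalls.*

As $\gamma\to1$, the two conditions meet at the critical horizon

$$h=\frac{4-\eta L+O(\delta)}{(1-\gamma)^2}.$$

For example, with $\eta=1/L$ and $\gamma=0.99$, DPSGD converges for $5\le B\le29\,900$ and stalls for $B\ge35\,300$.

Exact averaging escapes Theorem 2, but it does not escape over-writing.

**Theorem 3.** *Let $D'=0$, $q>0$ and $M\ge2$.*

*(a) If $\gamma=1$, $h\ge1$ and $\hat h\le\frac12\ln\frac1\nu-3$, then $\mathcal E_T\le\dfrac{10}{hT}$.*

*(b) If $\gamma=1$ and $\hat h\ge\frac12\ln\frac1\nu+C\sqrt{\ln\frac1\nu}$, then DPSGD stalls. It also stalls if $\delta\le\frac1{60}$ and $h\ge C\ln\frac1\nu$.*

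Together, the three theorems cover every global learning rate.

**Corollary 1.** *DPSGD stalls for every $\rho>0$ in each of the following cases:*

*(i) $D'\ge1$ and $h\ge C$;*

*(ii) $q>0$, $M\ge2$ and $h\ge C\ln\frac1\nu$.*

**Corollary 2.** *Let $\mathcal E_T^*$ be the infimum of $\mathcal E_T$ over the learning rates allowed by Assumption 4. Up to absolute constant factors,*

$$\frac1{\mathcal E^*_T}\asymp\begin{cases}B+T/D'&\text{if }D'\ge1,\\ B+T\min\{B,\ \ln(B/q)\}&\text{if }D'=0,\ q>0\text{ and }M\ge2,\\ BT&\text{otherwise.}\end{cases}$$

*The lower bounds on the error remain valid if the algorithm may output any local or global iterate, or any average of them.*

### 3.4 Discussion

**The limit on workers is optimal.** Let $D'\ge1$. By Corollary 2, the rate $O(1/\sqrt{TMB})$ requires $B+T/D'=\Omega(\sqrt{TMB})$. When $B=o(TM)$, this forces $T=\Omega(MBD'^2)$. That is the condition from which Mohamad et al. (2022) obtain their limit of $O(T^{1/2})$ workers, and no tuning within Assumption 4 removes it. Counting sequential gradient evaluations gives only $T=\Omega(MD'^2/B)$, which is weaker by a factor $B^2$.

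**The published rate needs a further hypothesis.** Corollary 1 of Mohamad et al. takes $\rho=\eta=\Theta((TMB)^{-1/4})$ and permits $B$ of order $T$. Fix all other parameters and let $B=\lceil KT^{1/3}\rceil$ for a large constant $K$. For large $T$, the hypotheses of that corollary hold, $\rho$ tends to $0$, and $h$ tends to a constant above $C_0$. By Theorem 1, the gradient then stays bounded away from zero, whereas the stated rate is $O(T^{-2/3})$. Thus $B=O(T^{1/3})$ is necessary with those learning rates. The case of fixed $B$ is not affected by this example.

**Why the method fails.** Every local run descends, but the master moves to a point that no run has visited. With $L=1$ and gradients of unit size, a run gains about $h$, while a point at distance $R$ from the run can be higher by about $R^2/4$. Rescaling gives $R\approx\delta h$, which explains the threshold $4/\delta^2$. Over-writing separates the workers by about $\sqrt\nu$, and negative curvature amplifies this by $e^{\hat h}$, which explains the threshold $\frac12\ln\frac1\nu$. For small $\rho$, the mechanism is different. Spiral valleys rotate the local runs so that their displacements hold the master inside an annulus.

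## 4 Conclusion

We have determined how much local steps can help DPSGD on non-convex objectives with exact gradients. In the long run, they save a constant factor in iterations when updates can be stale, and a logarithmic factor when lock-free workers are averaged synchronously. Longer local horizons lead to non-convergence.

Four questions remain. (1) The constant $C_0$ produced by our proof is very large, and its best value is unknown. (2) The examples for Theorems 2 and 3 use a dimension that grows with $T$, unlike the planar example of Theorem 1. (3) The matching upper bounds assume exact gradients and up-to-date reads. (4) Momentum at the master and local rates above $1/L$ are not covered.

## Appendix: Proofs

Replacing $f$ by $f/L$ and $\eta$ by $\eta L$, we take $L=1$. The rescaling $f\mapsto a^2f(\cdot/a)$ preserves smoothness and rescales the iterates. It multiplies both $\Delta$ and $\|\nabla f\|^2$ by $a^2$, so only their ratio matters.

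### A.1 Tools

**Lemma 1** (Wells, 1973; Le Gruyer, 2009). *Let $E\subset\mathbb R^n$ be any set, and let $\varphi:E\to\mathbb R$ and $g:E\to\mathbb R^n$. There is a $1$-smooth $f$ on $\mathbb R^n$ with $f=\varphi$ and $\nabla f=g$ on $E$ if and only if, for all $x,y\in E$,*

$$\varphi(y)-\varphi(x)\le\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac14\|y-x\|^2-\tfrac14\|g(y)-g(x)\|^2. \tag{5}$$

A pair of points satisfies (5) automatically if

$$|\varphi(y)-\varphi(x)|\le H,\qquad\|g(x)\|,\|g(y)\|\le G,\qquad\|y-x\|\ge2\sqrt H+5G. \tag{6}$$

Indeed, with $r=\|y-x\|$ we have $(r/2-G)^2\ge H+2G^2$, which is $H+Gr+G^2\le r^2/4$.

The next lemma shows that an iteration whose result lands far from its local runs can be repeated indefinitely.

**Lemma 2.** *Let $D'=0$, fix $H$ and $G$, and put $R=2\sqrt H+5G$. Suppose that for every $\varepsilon>0$ there are a $1$-smooth $f_0$ on some $\mathbb R^d$ and closed sets $X,Y\subset\mathbb R^d$ such that:*

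1. *with probability at least $1-\varepsilon$, one iteration on $f_0$ from $v_0=0$ computes gradients only in $X$ and gives $v_1\in Y$;*
2. *on $X$, we have $\frac12\le\|\nabla f_0\|\le G$, and the values of $f_0$ lie in an interval of length $H$;*
3. *$\operatorname{dist}(X,Y)\ge R$.*

*Then $\mathcal E_T\ge1/(4R^2)$ for every $T$.*

*Proof.* Add a constant so that $0\le f_0\le H$ on $X$. Write points of $(\mathbb R^d)^T$ as $(x^0,\dots,x^{T-1})$, and put

$$E_t=Y^t\times X\times\{0\}^{T-t-1},\qquad0\le t<T.$$

On $E_t$, prescribe the value and gradient of the $1$-smooth function $x\mapsto f_0(x^t)$. Let $E_\infty$ consist of the points at distance at least $R$ from every $E_t$, and prescribe value $0$ and gradient $0$ there.

Two points of the same set satisfy (5) by Lemma 1. Two points of different sets satisfy (6), because for $t<t'<T$ block $t$ lies in $X$ on $E_t$ and in $Y$ on $E_{t'}$. Lemma 1 therefore gives a $1$-smooth extension $f$. Every point outside $E_\infty$ is within $R$ of some $E_t$. Hence $\|\nabla f\|\le G+R$ and $\Delta\le H+GR+R^2/2\le R^2$.

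On $E_t$, the gradient is supported in block $t$. So if $v_t\in Y^t\times\{0\}^{T-t}$, iteration $t$ reproduces the iteration on $f_0$ in that block for as long as the runs stay in $X$. With probability at least $1-T\varepsilon$, all computed gradients therefore have norm at least $\frac12$. Let $\varepsilon\to0$. ∎

**Lemma 3.** *The error $\mathcal E_T$ with over-writing probability $q$ and local rate $\eta$ is at least the error without over-writing and with local rate $\alpha\eta$.*

*Proof.* Given $f$ on $\mathbb R^n$, let $P:\mathbb R^{nd}\to\mathbb R^n$ sum each of $n$ blocks of $d$ coordinates and divide by $\sqrt d$. Since $PP^\top=I$, the function $f(Px)$ has the same smoothness, gap and gradient norms as $f$. Its local iterates satisfy

$$Pu_{b+1}=Pu_b-\eta\,PS_bP^\top\nabla f(Pu_b).$$

As $d\to\infty$, we have $PS_bP^\top\to\alpha I$ in probability. The finitely many projected iterates therefore converge in probability to those on $f$ with rate $\alpha\eta$ and no over-writing. Fatou's lemma finishes the proof. ∎

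**Lemma 4.** *Let $f$ be $1$-smooth with gap $\Delta$, and let $0<\epsilon\le\|\nabla f(v_0)\|$. There is a $2$-smooth function $\tilde f(x,\zeta)$, with $\zeta\in\mathbb R$ and gap at most $26\Delta$ at $(v_0,0)$, such that:*

- *$\nabla\tilde f(x,0)=(\nabla f(x),0)$ whenever $\|\nabla f(x)\|\ge\epsilon$;*
- *$\|\nabla\tilde f(x,0)\|^2\ge\epsilon^2/2$ for every $x$.*

*Proof.* The function $\mu(x)=\max\{0,\epsilon-\|\nabla f(x)\|\}$ is $1$-Lipschitz. Prescribe value $0$ and gradient $(0,\mu(x))$ on $\{\zeta=0\}$, and value $0$ and gradient $0$ on $\{|\zeta|\ge5\epsilon\}$. By (5) and (6), these data extend to a $1$-smooth function $\omega$. It satisfies $|\omega|\le25\epsilon^2/2\le25\Delta$. Take $\tilde f=f+\omega$. ∎

### A.2 Proof of Theorem 1

**The function.** Choose a smooth $\psi:\mathbb R\to\mathbb R$ with $|\psi'|\le\frac45$ that equals $-2\pi$ on $(-\infty,1]$, $-\pi$ on $[5,6]$ and $0$ on $[10,\infty)$. This is possible because $\pi/4<4/5$. In polar coordinates $(r,\vartheta)$, put

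$$\phi=\vartheta-\psi(\ln r),\qquad F=-\ln r+\tfrac1{16}\cos8\phi .$$

Multiply $F$ by a smooth cut-off that equals $1$ for $\frac12\le r\le3e^{10}$ and vanishes near $0$ and near infinity. In that range of radii,

$$r\,\partial_rF=-1+\tfrac12\psi'\sin8\phi,\qquad\partial_\vartheta F=-\tfrac12\sin8\phi,\qquad\frac{0.6}r\le\|\nabla F\|\le\frac{1.5}r .$$

**One local step.** Take a gradient step of size $s\le s_0$ from a point with $1\le r\le2e^{10}$, where $s_0$ is a small absolute constant. We follow the angle continuously. Since $\nabla^2\phi=O(r^{-2})$,

$$r_+^2-r^2=2s\big(1-\tfrac12\psi'\sin8\phi\big)+s^2\|\nabla F\|^2\in[s,3s], \tag{7}$$

$$\phi_+-\phi=\frac s{r^2}\Big[\tfrac12(1+\psi'^2)\sin8\phi-\psi'+O(s)\Big].$$

For $|\psi'|\le\frac45$, we have $0.495(1+\psi'^2)-|\psi'|>0.01$. Hence, for small $s_0$, the variable $\phi$ increases where $\sin8\phi\ge0.99$ and decreases where $\sin8\phi\le-0.99$. Moreover, each step changes it by less than $\frac18\arccos0.99$.

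It follows that $\phi$ can never pass a level with $\sin8\phi=-1$ upwards, or a level with $\sin8\phi=1$ downwards. Levels of each kind recur with period $\pi/4$. So $\phi$ stays within $\pi/4$ of its initial value.

**One local run.** Let $sB=e^{20}$, and start from a point $v$ of the annulus $\mathcal A=\{1\le r\le e^6\}$. By (7), the run stays in $1\le r\le2e^{10}$ and ends at $r\ge e^{10}$, where $\psi=0$. Its polar angle therefore changes by $-\psi(\ln\|v\|)$, up to an error of $\pi/4$.

The displacement $w$ has norm at most $3e^{10}$. Its direction is within $\arcsin e^{-4}<0.02$ of that of the end point. Consequently:

- if $\|v\|\le e$, the angle between $w$ and $v$ is at most $0.81$;
- if $\|v\|\ge e^5$, the angle between $w$ and $-v$ is at most $0.81$.

**The master.** Let $v_0=(2,0)$ and $c_0=e^{-10}/30$, and suppose that $v_0,\dots,v_t\in\mathcal A$. Each step so far, and the next one, has length at most $0.1/(D'+1)$. All runs used in iteration $t$ thus start within $0.1$ of $v_t$.

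If $\|v_t\|\le2$, every displacement makes an angle of at most $1$ with $v_t$, so the norm does not decrease. If $\|v_t\|\ge e^6-1$, every displacement makes an angle of at most $1$ with $-v_t$, and so does their sum. A step of length at most $0.1$ in such a direction does not increase the norm. In the remaining case, the step is too short to leave $\mathcal A$. By induction, $v_t\in\mathcal A$ for all $t$.

**Scaling.** Take $f=(e^{20}/h)F$. A step of size $\eta$ on $f$ is a step of size $s=e^{20}/B$ on $F$. If $C_0$ is large, then $f$ is $1$-smooth, and $s\le s_0$ because $B\ge h$. At all iterates $\|\nabla f\|^2\ge c/h^2$, while the gap is at most $C/h$. ∎

### A.3 Proof of Theorem 2

**Part (a).** All runs of an iteration coincide. We assign to each run a potential $A$ near its start and a potential $Z$ near its end. We then compare the fall during a run with the rise between runs.

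Consider a run $x_0,\dots,x_B$, with $g_k=\nabla f(x_k)$ and $W=x_B-x_0$. For $0\le k<B$, put

$$a_k=(1+\eta)^{-k-1},\quad a_k'=(1-\eta)^{B-1-k},\quad p_k=x_k+g_k-x_0,\quad p_k'=x_k-g_k-x_B,$$

with the convention $0^0=1$. Let $J$ and $I$ be independent random indices with probabilities proportional to $a_k$ and $a'_k$ respectively. Define

$$A=\mathbb Ef(x_J)+\tfrac{1-\eta}4\,\mathbb E\|g_J\|^2,\qquad Z=\mathbb Ef(x_I)-\tfrac{1+\eta}4\,\mathbb E\|g_I\|^2 .$$

*Between runs.* With $U_k=x_0-x_k$ and $U'_k=x_k-x_B$, direct expansion gives

$$\eta p_k=U_{k+1}-(1+\eta)U_k,\qquad\eta\|p_k\|^2=\eta(1+\eta)\|g_k\|^2+(1+\eta)\|U_k\|^2-\|U_{k+1}\|^2,$$

$$\eta p'_k=U'_{k+1}-(1-\eta)U'_k,\qquad\eta\|p'_k\|^2=\eta(1-\eta)\|g_k\|^2+\|U'_{k+1}\|^2-(1-\eta)\|U'_k\|^2 .$$

These identities telescope after multiplication by $a_k$ and $a'_k$. We also have $\sum_k\eta a_k=1-(1+\eta)^{-B}$, $\sum_k\eta a_k'=1-(1-\eta)^B$ and $(1-\eta)^B\le(1+\eta)^{-B}\le2^{-h}$. With $\varepsilon=2^{1-h}$, we obtain

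$$\|\mathbb Ep_J\|,\ \|\mathbb Ep'_I\|\le\varepsilon\|W\|,\qquad\mathbb E\|p_J\|^2\le(1+\eta)\mathbb E\|g_J\|^2,\qquad\mathbb E\|p'_I\|^2\le(1-\eta)\mathbb E\|g_I\|^2. \tag{8}$$

Inequality (5) can be rewritten as

$$f(y)-f(x)+\tfrac12\|\nabla f(y)\|^2+\tfrac12\|\nabla f(x)\|^2\le\tfrac14\big\|(y+\nabla f(y))-(x-\nabla f(x))\big\|^2 .$$

Apply it with $x$ the $I$-th point of run $t$ and $y$ the $J$-th point of run $t+1$. The vector on the right is $(\gamma-1)W_t+p_J-p'_I$, where $p_J$ belongs to run $t+1$ and $p'_I$ to run $t$. By independence, its expected squared norm is at most the squared norm of its mean plus $\mathbb E\|p_J\|^2+\mathbb E\|p_I'\|^2$. By (8),

$$A_{t+1}-Z_t\le\tfrac14\big((\delta+\varepsilon)\|W_t\|+\varepsilon\|W_{t+1}\|\big)^2. \tag{9}$$

*Within a run.* Since $\eta\le1$, inequality (5) for consecutive points gives

$$f(x_k)-f(x_{k+1})\ge\tfrac\eta4\big((3-\eta)\|g_k\|^2+\|g_{k+1}\|^2\big).$$

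Moreover, $\mathbb Ef(x_J)-\mathbb Ef(x_I)=\sum_k\omega_k\,(f(x_k)-f(x_{k+1}))$, where $\omega_k=\Pr(I>k)-\Pr(J>k)$. These weights are non-negative, because the probabilities of $I$ increase with $k$ and those of $J$ decrease. Summing geometric series, with $\omega_{-1}=0$, gives

$$\omega_k\ge1-a_k-a'_k,\qquad\omega_{k-1}\ge1-(1+\eta)a_k-(1-\eta)a_k',$$

as well as $\Pr(J=k)\ge\eta a_k$ and $\Pr(I=k)\ge\eta a'_k$. In the resulting lower bound on $A-Z$, the coefficient of $\eta\|g_k\|^2$ is at least

$$\tfrac14\big[(3-\eta)\omega_k+\omega_{k-1}+(1-\eta)a_k+(1+\eta)a_k'\big]\ge\tfrac14\big[4-\eta-(3+\eta)a_k-3(1-\eta)a'_k\big].$$

Put $e_k=(1+\eta)^{-k}+(1+\eta)^{-(B-1-k)}$. Since $3+\eta\le(3-\eta)(1+\eta)$, the two subtracted terms total at most $(3-\eta)e_k$. Hence

$$A-Z\ge Q:=\sum_{k<B}\eta c_k\|g_k\|^2,\qquad c_k=\tfrac{4-\eta}4\big(1-\tfrac34e_k\big).$$

By convexity in $k$, we have $e_k\le1+2^{1-h}\le\frac{17}{16}$, so $1-\frac34e_k\ge\frac15$. This gives $c_k\ge\frac3{20}$ and $(1-\frac34e_k)^{-1}\le1+\frac{15}4e_k$. As $\sum_k\eta e_k\le4$, the Cauchy–Schwarz inequality yields

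$$\|W\|^2\le Q\sum_k\frac\eta{c_k}\le\frac{4(h+15)}{4-\eta}\,Q. \tag{10}$$

*Summation.* By (9) and (10),

$$\sum_{t<T-1}(A_{t+1}-Z_t)\le\tfrac14(\delta+2\varepsilon)^2\sum_{t<T}\|W_t\|^2\le\Lambda\sum_{t<T}Q_t .$$

Therefore $(1-\Lambda)\sum_{t<T}Q_t\le A_0-Z_{T-1}$. The inequality $\|\nabla f\|^2\le2(f-\inf f)$ gives $A_0\le f(v_0)+\Delta/2$ and $Z_{T-1}\ge\inf f$. Since $Q_t\ge\frac3{20}h\min_k\|g_k\|^2$, part (a) follows.

**Part (b).** We construct a planar curve $\Gamma:[0,h]\to\mathbb R^2$ of unit speed with $\Gamma(0)=0$. Put $R_0=\gamma\delta h/(1+\delta)$.

If $\gamma>1$, take a straight segment and put $\kappa=0$. The point $\gamma\Gamma(h)$ is at distance $\delta h=R_0$ from it.

If $\gamma<1$, put $\ell=h/(\gamma+\pi\delta/2)\ge h/(1+\delta)$. Follow the first axis to $(\gamma\ell,0)$, and then the quarter circle with centre $(\gamma\ell,\delta\ell)$ to $(\ell,\delta\ell)$. The point $\gamma\Gamma(h)=(\gamma\ell,\gamma\delta\ell)$ is at distance $\gamma\delta\ell\ge R_0$ from the curve. The curvature is at most $\kappa=1/(\delta\ell)\le1/R_0\le1/20$.

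Let $x_k=\Gamma(k\eta)$ and $\beta=(1-2\kappa^2)\eta/4$. For $k<B$, prescribe at $x_k$

$$g_k=(x_k-x_{k+1})/\eta,\qquad\varphi_k=-(1-\beta)k\eta .$$

To check (5), take $i<j<B$ and put $s=(j-i)\eta$. Each $-g_k$ is an average of unit tangents. The tangent turns at rate at most $\kappa$ and by at most $\pi/2$ in total. Therefore:

- $\|x_j-x_i\|^2\ge s^2/2$, and $\|x_j-x_i\|^2\ge(1-\kappa^2/2)s^2$ when $j=i+1$;
- $\|g_j-g_i\|\le\kappa s$;
- $-\frac12\langle g_i+g_j,x_j-x_i\rangle\in[s-2\kappa s^2,s]$, since it is $s$ times an average of cosines of angles at most $2\kappa s$.

Thus $\Theta=\varphi_j-\varphi_i-\frac12\langle g_i+g_j,x_j-x_i\rangle$ satisfies

$$-2\kappa s^2\le\Theta\le\beta s=\frac{(1-2\kappa^2)s^2}{4(j-i)} .$$

Both orders of (5) follow if $|\Theta|+\kappa^2s^2/4\le\|x_j-x_i\|^2/4$. For $\Theta<0$, this holds because $2\kappa+\kappa^2/4\le\frac18$. For $\Theta\ge0$, the left side is at most $(1-\kappa^2)s^2/4$ when $j=i+1$, and at most $s^2/8$ otherwise.

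Lemma 1 now gives a $1$-smooth $f_0$ whose local run is $x_0,\dots,x_B$, with $1/\sqrt2\le\|g_k\|\le1$. Apply Lemma 2 with $X=\{x_0,\dots,x_{B-1}\}$, $Y=\{\gamma x_B\}$, $G=1$ and $H=(1-\beta)h$. Since $R_0^2\ge3h$, we have $4H=(4-\eta)h+2\kappa^2\eta h\le(4-\eta)h+1$. Hence $2\sqrt H+5\le R_0$, as required. As $H\le h$, DPSGD stalls. ∎

### A.4 Proof of Theorem 3

Put $s=\alpha\eta$, so that $h=sB$. For a fixed vector $g$, the noise $\eta(S-\alpha I)g$ has mean zero and expected squared norm $s\nu\|g\|^2$.

**Part (a).** Condition on $v_t$. Let $x_b$ be gradient descent from $v_t$ with step $s$, and put $g_b=\nabla f(x_b)$ and $P=\sum_{b<B}s\|g_b\|^2$. Then $f(x_B)\le f(v_t)-P/2$. Since $\|g_{b+1}\|\le(1+s)\|g_b\|$ and $h\ge1$,

$$P\ge\frac{1-(1+s)^{-2B}}{2+s}\|g_B\|^2\ge\tfrac14\|g_B\|^2 .$$

The deviation $e_b=u_b-x_b$ of any worker satisfies

$$\mathbb E\|e_{b+1}\|^2\le\big((1+s)^2+2s\nu\big)\mathbb E\|e_b\|^2+2s\nu\|g_b\|^2 .$$

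The hypothesis gives $2\nu h\le\nu\ln(1/\nu)/\ln2<\ln2$. Hence, for $b\le B$,

$$\mathbb E\|e_b\|^2\le2\nu e^{2\nu h}(1+s)^{2b}P\le4\nu(1+s)^{2b}P\le4e^{-6}P\le P/100. \tag{11}$$

The point $v_{t+1}$ is $x_B$ plus an average of the deviations $e_B$. By smoothness and Jensen's inequality,

$$\mathbb Ef(v_{t+1})\le f(v_t)-\frac P2+2\sqrt P\cdot\frac{\sqrt P}{10}+\frac P{200}\le f(v_t)-\frac P4 .$$

Summing the geometric bound in (11) gives $\sum_{b<B}s\,\mathbb E\|e_b\|^2\le P/200$, so $\sum_{b<B}s\,\mathbb E\|\nabla f(u_b)\|^2\le2.01P$. Over $T$ iterations, the expectations of $P$ sum to at most $4\Delta$. This proves part (a).

**Part (b).** In $\mathbb R^d$, let $\mathbf e=(1,\dots,1)/\sqrt d$, and write $x=y\mathbf e+z$ with $z\perp\mathbf e$. Define

$$f_0(x)=-y-\int_0^{\|z\|}\min\{r,1\}\,dr,\qquad\text{so that}\qquad-\nabla f_0(x)=\mathbf e+\frac z{\max\{1,\|z\|\}} .$$

This function is $1$-smooth, and $1\le\|\nabla f_0\|\le\sqrt2$.

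*The limit $d\to\infty$.* In a run from $0$, every coordinate of every iterate and gradient is $O(d^{-1/2})$, with a constant depending only on $B$. Given the past, the noise $N=\eta(S-\alpha I)\nabla f_0$ has independent centred coordinates of that size. Its inner products with $\mathbf e$ and $z$ thus have mean zero and variance $O(1/d)$. The same holds for $\|N\|^2-s\nu\|\nabla f_0\|^2$.

By induction, the pair $(y,\|z\|)$ after $b$ steps converges in probability to $(sb,r_b)$, where

$$r_0=0,\qquad r_{b+1}^2=\big(r_b+s\min\{r_b,1\}\big)^2+s\nu\big(1+\min\{r_b,1\}^2\big). \tag{12}$$

The final vectors $z,z'$ of two workers are independent and have exchangeable coordinates. Hence $\mathbb Ezz^\top$ is a multiple of the projection onto $\mathbf e^\perp$, and $\mathbb E\langle z,z'\rangle^2=(\mathbb E\|z\|^2)^2/(d-1)\to0$. The pair $(y,\|z\|)$ of $v_1$ therefore converges in probability to $\gamma\,(h,r_B/\sqrt M)$.

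*Growth of $r_b$.* Until $r_b$ reaches $1$, recursion (12) gives $r_b^2\ge\nu((1+s)^{2b}-1)/3$. So $r_b\ge1$ as soon as $(1+s)^{2b}\ge4/\nu$. From then on, $r_b$ grows by at least $s\ge\ln(1+s)$ per step. Hence

$$r_B\ge\hat h-\tfrac12\ln\tfrac1\nu-2. \tag{13}$$

In the other direction, $\sqrt{1+r_b^2}$ grows by at most $s+s\nu\le1.5s$ per step. Thus

$$r_B\le r_b+1+1.5(h-sb).$$

*Separation.* Since $M\ge2$, the distance from $(sb,r_b)$ to $(h,r_B/\sqrt M)$ is at least

$$\max\{h-sb,\ \ 0.29\,r_B-1-1.5(h-sb)\}\ge r_B/9-1 .$$

Let $X$ consist of the points whose pair $(y,\|z\|)$ is within distance $1$ of some $(sb,r_b)$ with $b\le B$. Let $Y$ consist of those whose pair is within distance $1$ of $\gamma(h,r_B/\sqrt M)$. The map $x\mapsto(y,\|z\|)$ is $1$-Lipschitz, so

$$\operatorname{dist}(X,Y)\ge r_B/9-3-\delta(h+r_B). \tag{14}$$

For large $d$, the first two conditions of Lemma 2 hold with $G=\sqrt2$ and $H=2.5h+4$. It remains to show that (14) exceeds $R=O(\sqrt{1+h})$. Note that $\ln\frac1\nu\ge\ln2$.

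In the first case of the theorem, $\delta=0$ and $\hat h=\frac12\ln\frac1\nu+\xi$ with $\xi\ge C\sqrt{\ln\frac1\nu}$. By (13), the distance is at least $\xi/9-4$, while $R=O\big(\sqrt{\ln\frac1\nu+\xi}\big)$. In the second case, (13) gives $r_B\ge h/2$, and the distance is at least $h/40-3$. In both cases it exceeds $R$ when $C$ is large. ∎

### A.5 Proofs of the corollaries

We use one observation about delays. Let $q=0$ and $1\le k\le D'+1$, and choose $\tau_{t,m}=t\bmod k$. Then $v_0,v_k,v_{2k},\dots$ are the iterates of the synchronous algorithm with gain $k\gamma$, and the local runs are the same.

**Proof of Corollary 1.** First, the synchronous algorithm without over-writing stalls whenever $\delta\ge\frac1{60}$ and $h\ge C$. For $\gamma\le c_0$, this is Theorem 1. For $\gamma>c_0$, we have $\gamma\delta/(1+\delta)\ge c_0/61$, and Theorem 2(b) applies.

In case (i), one of $\gamma$ and $2\gamma$ is at distance at least $\frac13$ from $1$. Use the observation with $k=1$ or $k=2$, and then Lemma 3.

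In case (ii), take all delays equal to zero. If $\delta\ge\frac1{60}$, use the first paragraph and Lemma 3. Otherwise use Theorem 3(b). ∎

**Proof of Corollary 2.** *Lower bounds.* We first show that, for all parameters,

$$\mathcal E_T\ge\frac c{(1+h)\big(1+T/(D'+1)\big)}. \tag{15}$$

By Lemma 3, we may take $q=0$. If $(D'+1)\gamma h\ge2h+21$, the gain $\gamma'=(D'+1)\gamma$ satisfies $(\gamma'-1)h\ge h+21\ge2\sqrt h+20$. DPSGD then stalls by the observation and Theorem 2(b).

Otherwise, start from $0$ on the real line. Let $f$ have slope $-1$ up to the point $\gamma hT+h$, and then flatten with second derivative $1$. All iterates see slope $-1$, and $\Delta=\gamma hT+h+\frac12$. This proves (15).

Since $h\le B$, stalling gives $\mathcal E_T\ge c/B$, and (15) gives the third case of the corollary. In the first case, Corollary 1(i) gives stalling unless $h\le C$, and then (15) applies. In the second case, $1/\nu=\alpha B/(qh)\le B/q$ whenever $h\ge1$. Corollary 1(ii) therefore gives stalling unless $h\le C\ln(B/q)$, and again (15) applies.

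*Other outputs.* In each example, with probability at least $\frac12$, all computed gradients have norm at least some $\epsilon$, with $\epsilon^2/\Delta$ of the claimed order. Construct the example for smoothness $L/2$ and apply Lemma 4, rescaled. On that event, the iterates are unchanged and lie in the hyperplane $\zeta=0$. Every point of this hyperplane has squared gradient norm at least $\epsilon^2/2$.

*Upper bounds.* Taking $\eta=1$ in (4) gives $\mathcal E_T^*\le4/B$. In the third case, $\gamma=1$ makes the algorithm a single run of $BT$ steps, so $\mathcal E_T^*\le4/(BT)$.

Next we show, by the standard argument for delayed gradients, that

$$\mathcal E_T^*\le48(D'+1)/T. \tag{16}$$

Choose $h=\frac1{20}$, so that $\eta B\le\frac1{10}$. In a run with initial gradient $g$, every gradient is within $(e^{0.1}-1)\|g\|\le\|g\|/8$ of $g$. Its displacement $w$ thus satisfies $\|w\|\le3h\|g\|$ and, given the starting point, $\mathbb E\langle g,w\rangle\le-\frac78h\|g\|^2$.

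Let $G_t^2$ be the average of $\|g\|^2$ over the runs used in iteration $t$, with $G_t=0$ for $t<0$, and put $\lambda=\gamma h$. Then $\|v_{t+1}-v_t\|\le3\lambda G_t$, and smoothness gives

$$\mathbb Ef(v_{t+1})\le\mathbb Ef(v_t)-\tfrac78\lambda\,\mathbb EG_t^2+9\lambda^2\,\mathbb E\Big[G_t\sum_{j=t-D'}^tG_j\Big].$$

Sum over $t$, use $2G_tG_j\le G_t^2+G_j^2$, and take $\lambda=1/(24(D'+1))$. This gives $\frac\lambda2\sum_t\mathbb EG_t^2\le\Delta$, which proves (16) and settles the first case.

For the second case, suppose that $B\ge2$ and that $B/q$ exceeds a large constant. Choose $\gamma=1$ and $h=\min\{B/2,\frac14\ln(B/q)\}$. Since $1/\nu\ge B/(2qh)$, Theorem 3(a) applies and gives $\mathcal E_T^*\le10/(hT)$. For the remaining values of $B$ and $q$, the quantity $\min\{B,\ln(B/q)\}$ is bounded by a constant, and (16) suffices. ∎
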